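# Canonizing Point Clouds at Every Scale: Optimal Growth of Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of a canonized model depends on the covering number of the image of the canonization, while that of an invariant model depends on the covering number of the quotient space. For clouds of $n$ points in $[0,1]^d$, Sverdlov, Friedman, Hordan and Dym bounded the covering number of Hilbert curve sorting by a polynomial in $n$. Its degree exceeds the degree for the quotient by a factor of about $8^d/2$. We close this gap. We construct one canonization whose covering number, at every radius, is within a factor independent of $n$ of the covering number of the quotient. No canonization that sorts by a total order has this property, and no canonization at all achieves the factor $1$ at every radius. Our main tool is a canonization that is isometric, up to a prescribed additive error, on each of polylogarithmically many pieces. It nearly preserves the covering numbers of all invariant domains simultaneously.

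## 1 Introduction

A canonization makes an arbitrary network permutation invariant by listing the input points in a standard order. Point Transformer V3 [3], for example, lists them along a space-filling curve. Sverdlov, Friedman, Hordan and Dym [1] proposed to judge a canonization by the covering number of its image, which is never smaller than that of the quotient space. For the Hilbert canonization $c_m$ of resolution $m$ on $K=[0,1]^{d\times n}$, and for $2^{-m-1}<\epsilon<1$, they proved [1, Theorem 4.3]

$$
\mathcal N(c_m(K),\epsilon)\le\binom{n+p-1}{n},\qquad p=\left\lceil\frac12\Big(\frac{4}{\epsilon-2^{-m-1}}\Big)^d\right\rceil. \tag{1}
$$

At $\epsilon=1/(2k)$, this polynomial in $n$ has degree at least $8^dk^d/2-1$, whereas their bound for the quotient has degree $k^d-1$. For $d=k=3$ these numbers are $6911$ and $26$.

For one prescribed radius the gap is easy to remove, by sorting the points according to the cubes of a suitable grid. However, the best radius in a generalization bound depends on the sample size and on the Lipschitz constant of the trained model. A canonization should therefore work at all radii at once. Isometric canonizations do so [1, Proposition 3.3], but for $d,n\ge2$ there is not even a continuous canonization [6].

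We show that optimal growth at all radii is nevertheless possible. We make three contributions.

1. **The limits of sorting.** We find the exact degree for sorting by any total order. Hilbert sorting is optimal at dyadic radii, but every order has a suboptimal degree at infinitely many radii (Section 2).
2. **Piecewise isometry.** We construct a canonization that is nearly isometric on each of polylogarithmically many pieces. On every invariant domain, it matches the quotient up to a polylogarithmic factor and a small increase in radius (Section 3).
3. **Optimal growth at every scale.** Our main result, Theorem 4.1, gives a canonization $c_*$, independent of $\epsilon$, such that for every $\epsilon>0$
$$
\mathcal N(c_*(K),\epsilon)=\Theta_{d,\epsilon}\big(n^{\lceil1/(2\epsilon)\rceil^d-1}\big).
$$
This is the growth of the quotient itself, so it cannot be improved (Section 4).

### 1.1 Related Work

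**Canonization and generalization.** The closest work is [1], whose framework we use throughout. We know of no earlier improvement of (1). Canonization and group averaging are also compared in [4], and quotient spaces are used for generalization bounds in [5].

**Discontinuity.** Continuous canonization is ruled out in [6]. Our Proposition 4.2 adapts the standard argument for this, in which two points are exchanged along a path. Counting the pieces needed to order an unordered tuple continuously goes back to Smale [7]. Memoryless task allocation [9, 10] also seeks stable orderings of multisets, in the Hamming metric, and uses a discrete exchange argument for its basic lower bound.

**Orders and trees.** Lower bounds on the bounding boxes of sections of space-filling curves appear in [8], and Theorem 2.4 is in a similar spirit. Our constructions use three classical facts: minimum spanning trees encode single-linkage clusters [11], they have bounded degree in a normed space of fixed dimension [12], and parities on a tree can be corrected from the leaves to the root.

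### 1.2 Notation

**Point clouds.** Throughout, $d\ge2$ and logarithms are in base $2$. The group $\mathbb G=S_n$ permutes the points of $X=(x_1,\dots,x_n)\in K$. We set

$$
\rho(X,Y)=\max_i\|x_i-y_i\|_\infty,\qquad \rho_{\mathbb G}([X],[Y])=\min_{g\in\mathbb G}\rho(gX,Y).
$$

A *canonization* is a Borel map $c:K\to K$ that is constant on orbits and satisfies $c(X)\in[X]$.

**Covering numbers.** For $A\subseteq K$, let $\mathcal N(A,\epsilon)$ be the least number of closed $\epsilon$-balls with centers in $K$ that cover $A$. Define $\mathcal N(A/\mathbb G,\epsilon)$ likewise in $K/\mathbb G$. Since the quotient map is $1$-Lipschitz,

$$
\mathcal N(A/\mathbb G,\epsilon)\le\mathcal N(c(A),\epsilon). \tag{2}
$$

We call $c$ *optimal at $\epsilon$* if equality holds for $A=K$. A subset of $K$ lies in an $\epsilon$-ball exactly when its diameter is at most $2\epsilon$, as one sees by taking the center of its bounding box.

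**Grids.** Divide $[0,1]$ into $k$ equal intervals, all half-open except the last. Their products are the *$k$-cubes*. We write $Q(n,k)=\binom{n+k^d-1}{n}$.

**Generalization.** Fix the Lipschitz constants, the bound on the loss and the confidence level. With $T$ training samples, the generalization bound of [1, Proposition 2.1], which is based on [2], is $O(\epsilon+\sqrt{\mathcal N/T})$. Here $\mathcal N$ is $\mathcal N(c(K),\epsilon)$ for a canonized model and $\mathcal N(K/\mathbb G,\epsilon)$ for an invariant one.

## 2 Sorting Canonizations and Their Limits

We first identify the benchmark. The upper bound in the following lemma is [1, Lemma 4.2].

**Lemma 2.1.** *If $k=\lceil1/(2\epsilon)\rceil$, then $\mathcal N(K/\mathbb G,\epsilon)=Q(n,k)$.*

*Proof.* The $Q(n,k)$ multisets of $n$ centers of $k$-cubes form an $\epsilon$-cover. If $k\ge2$, the $Q(n,k)$ multisets of $n$ points of $\{0,\frac1{k-1},\dots,1\}^d$ have pairwise distances at least $1/(k-1)>2\epsilon$. ∎

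For a Borel total order $\prec$ on $[0,1]^d$, let $c_\prec$ be sorting by $\prec$. Let $P_\prec(s)\in\mathbb N\cup\{\infty\}$ be the least number of order intervals of diameter at most $s$ that partition $[0,1]^d$.

**Theorem 2.2** (proof in Appendix A.1). *Let $P=P_\prec(2\epsilon)$. Then $\mathcal N(c_\prec(K),\epsilon)\ge(n/r)^r$ for every integer $1\le r<P$. If $P$ is finite, then also $\mathcal N(c_\prec(K),\epsilon)\le\binom{n+P-1}{n}$, so the degree of growth is exactly $P-1$.*

The canonization $c_m$ of [1] sorts by the Hilbert index of the $2^m$-cube containing a point, and breaks ties lexicographically. In this order every $2^j$-cube with $j\le m$ is an interval. This immediately gives the following.

**Corollary 2.3.** *Let $2^{-m-1}\le\epsilon<1$ and $k=\lceil1/(2\epsilon)\rceil$, and let $\bar k$ be the least power of two with $\bar k\ge k$. Then $\mathcal N(c_m(K),\epsilon)\le Q(n,\bar k)$. In particular, $c_m$ is optimal at $\epsilon$ whenever $k$ is a power of two.*

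Since $\bar k<1/\epsilon$, this reduces $p$ in (1) by a factor of at least $4^d/2$. The proof does not use continuity of the curve. It applies equally to the Z-order, which compares points by their interleaved binary digits.

At other radii, a loss is unavoidable. Put

$$
\gamma_d=\frac{6^d}{6^d-4^d+3^d+2^d}>1.
$$

**Theorem 2.4** (proof in Appendix A.1). *For every order $\prec$ and every integer $r\ge1$, there is $k\in\{2r,3r\}$ such that, for all $n$,*

$$
\mathcal N\big(c_\prec(K),\tfrac1{2k}\big)\ge(n/p)^p,\qquad p=\lfloor\gamma_dk^d\rfloor\ge k^d.
$$

*Proof idea.* In an efficient partition, most intervals nearly fill a cube. Filling a cube of side $1/(2r)$ takes $2^d$ cubes of side $1/(3r)$, but an average coarse interval meets only about $(3/2)^d+1$ fine intervals.

> **Conclusion 1.** Hilbert sorting is optimal at dyadic radii down to its resolution. Every sorting canonization loses a power of $n$ at some radii.

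## 3 A Piecewise Isometric Canonization

On smaller domains, sorting can be much further from optimal.

**Example 3.1.** Let $\epsilon<1/4$. Take two $2$-cubes $\Gamma,\Gamma'$ with a common face, where $\Gamma$ comes first in the Hilbert order. The face contains $r=\lceil1/(4\epsilon)\rceil^{d-1}$ points with pairwise distances greater than $2\epsilon$. Choose $x_i\in\Gamma$ and $y_i\in\Gamma'$ very close to the $i$-th of these points, numbered so that $x_1\prec\dots\prec x_r$.

For $n=rt$, let $A$ consist of the clouds with $t_i$ copies of $x_i$ and $t-t_i$ copies of $y_i$, where $1\le t_i\le t$. The diameter of $A/\mathbb G$ can be made arbitrarily small. The sorted cloud, however, begins with $x_1^{t_1}\cdots x_r^{t_r}$, where exponents denote repetition. Distinct values of $(t_1,\dots,t_{r-1})$ give sorted clouds more than $2\epsilon$ apart. Hence $\mathcal N(c_m(A),\epsilon)\ge(n/r)^{r-1}$.

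The next theorem avoids such polynomial losses on all domains at once.

**Theorem 3.2** (proof in Appendix A.2). *Let $L\ge2$ be an integer, and set*

$$
M=L^d,\qquad R=(2M)^{3^{d+1}M}(\log 2n)^M.
$$

*There are a canonization $h_L$ and a partition of $K$ into at most $R$ invariant Borel sets such that any $X,Y$ in the same set satisfy*

$$
\rho_{\mathbb G}([X],[Y])\le\rho(h_L(X),h_L(Y))\le\rho_{\mathbb G}([X],[Y])+2/L. \tag{3}
$$

*Consequently, for every invariant $A\subseteq K$ and every $\epsilon>0$,*

$$
\mathcal N(h_L(A),\epsilon+1/L)\le R\cdot\mathcal N(A/\mathbb G,\epsilon). \tag{4}
$$

For fixed $L$ and $d$, the factor $R$ is polylogarithmic in $n$. If $L\to\infty$ with $L^d=o(\log n/\log\log n)$, then the additive error tends to zero and $R=n^{o(1)}$.

### 3.1 The Halving Construction

Let $V$ be a partition of $[0,1]^d$ into $M\ge2$ Borel *cells*, listed in a fixed order. Give a pair of cells the weight $\delta(u,v)=\operatorname{diam}(u\cup v)$. For every nonempty $S\subseteq V$, fix a minimum spanning tree $T(S)$, a root, and an order of the edges.

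A cloud has a count vector $a\in\mathbb Z_{\ge0}^V$. We write $a(S)=\sum_{v\in S}a_v$ and $|a|=a(V)$. Suppose a rule assigns to each $a$ a word over the alphabet $V$ in which $v$ occurs $a_v$ times. This rule defines a canonization: place the points of cell $v$, in Z-order, at the positions of the letter $v$.

The *halving word* $w(a)$ is written in rounds $j=0,1,\dots$, starting with $a^0=a$. In round $j$, to *emit* $v$ means to append $2^j$ copies of $v$ and decrease its current count by one. Set $S_j=\{v:a^j_v\ge M\}$ and proceed as follows.

1. Emit each $v\notin S_j$, in order, until its count is zero. If $S_j=\emptyset$, stop.
2. For each edge of $T(S_j)$, in order, emit one endpoint. Choose the endpoints so that afterwards every non-root vertex has an even count.
3. If the root has an odd count, emit it once.
4. Let $a^{j+1}$ be half of the remaining count vector.

The choice in step 2 exists and is unique. Working upward from the leaves, the edge from a vertex to its parent must correct the parity of that vertex. A vertex of $S_j$ is emitted at most $M$ times in round $j$, so no count becomes negative.

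The canonization $h_L$ is given by $w(a)$ when $V$ is the partition into $L$-cubes.

*Proof idea for Theorem 3.2.* At scale $s$, the choices on edges of weight at most $s$ are harmless. The choices on longer edges depend only on the total counts of the clusters of $S_j$ at scale $s$. For two nearby clouds these totals differ by less than $2M^2$, because points can leave a cluster only through cells with small counts. Recording $O_d(M)$ residues modulo $2M^2$ forces the totals to agree in every round and at every scale.

> **Conclusion 2.** Up to a small additive error, polylogarithmically many isometric pieces suffice to canonize point clouds. One canonization is then nearly optimal on every invariant domain.

## 4 Optimal Growth at Every Scale

On the full cube we can remove both the additive error and the logarithms.

**Theorem 4.1** (proof in Appendix A.3). *For all $d\ge2$ and $n\ge1$ there is a canonization $c_*$ of $K$ such that, for every $\epsilon>0$ and $k=\lceil1/(2\epsilon)\rceil$,*

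$$
\binom{n+k^d-1}{n}\le\mathcal N(c_*(K),\epsilon)\le C_{d,k}\binom{n+k^d-1}{n}=C_{d,k}\,\mathcal N(K/\mathbb G,\epsilon).
$$

*Here $C_{d,k}=\exp(k^{O_d(1)})$ does not depend on $n$. If $\log n\ge k^{6d}$, it can be replaced by $k^{O_d(k^d)}$.*

*Proof idea.* At scale $1/k$ there are at most $k^d$ clusters, so each round makes at most $k^d-1$ binary choices that matter. Over $\log n$ rounds this gives $n^{k^d-1}$ possibilities. The extra logarithms come from recording when cells leave $S_j$. If many rounds have fewer than $k^d$ clusters, the saving absorbs these logarithms. Otherwise the cloud essentially consists of one large, isolated cluster in each $k$-cube. We find the finest grid for which this happens, and place the irregular parts of the word in blocks of fixed length, where they need no description.

The constant cannot be removed.

**Proposition 4.2** (proof in Appendix A.3). *Let $d,n\ge2$ and $k\ge3$. No canonization is optimal at both $1/(2k)$ and $1/(2k+2)$.*

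> **Conclusion 3.** A single canonization has the same order of growth as the quotient at every radius. Its generalization bound matches the invariant one once the sample size is multiplied by a factor independent of $n$.

## 5 Conclusion

The polynomial gap between Hilbert canonization and the quotient has two causes. Part of it is slack in (1), and part of it is shared by all sorting rules. Both disappear when the arrangement of the points is allowed to depend on their counts.

**Limitations and future work.** Like (1), our bounds concern the maximum metric and are intended for fixed $d,\epsilon$ and growing $n$. The constants are large, and we make no empirical claims. Theorems 3.2 and 4.1 use different canonizations. We do not know whether the factor $R$ in (4) can be made independent of $n$, or how small $C_{d,k}$ can be.

## A Proofs

### A.1 Proofs for Section 2

**Proof of Theorem 2.2.** Fix a partition into $P$ intervals of diameter at most $2\epsilon$. The sorted clouds with a given number of points in each interval form a set of diameter at most $2\epsilon$. This proves the upper bound.

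For the lower bound, call

$$
x_1\prec y_1\preceq x_2\prec y_2\preceq\dots\preceq x_r\prec y_r
$$

a *chain of length $r$* if $\|x_i-y_i\|_\infty>2\epsilon$ for all $i$. Suppose that $r<P$ and no chain of length $r$ exists. Let $f(z)\in\{0,\dots,r-1\}$ be the greatest length of a chain ending at or before $z$. The function $f$ is nondecreasing, and $f(x)<f(y)$ whenever $x\prec y$ and $\|x-y\|_\infty>2\epsilon$. Its level sets therefore partition the cube into at most $r$ intervals of diameter at most $2\epsilon$, a contradiction.

So a chain of length $r$ exists. Write $n=n_1+\dots+n_r$ with $n_i\ge\lfloor n/r\rfloor$. The clouds

$$
x_1^{t_1}y_1^{n_1-t_1}\cdots x_r^{t_r}y_r^{n_r-t_r},\qquad 0\le t_i\le n_i,
$$

are sorted and pairwise more than $2\epsilon$ apart. There are at least $(n/r)^r$ of them. ∎

**Proof of Theorem 2.4.** Put $P=P_\prec(1/(2r))$ and $P'=P_\prec(1/(3r))$. By Theorem 2.2, it suffices to derive a contradiction from $P\le\gamma_d(2r)^d$ and $P'\le\gamma_d(3r)^d$.

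Take partitions attaining $P$ and $P'$. Suppose the interval $I_i$ of the first meets $m_i$ intervals of the second. Both partitions consist of intervals of the same order, so $\sum_im_i\le P+P'-1$.

Let $\tau=1/(6r)$. Enclose $I_i$ in an axis-parallel cube of side $3\tau$, and divide this cube into $3^d$ equal subcubes. An interval of length $2\tau$ meets $[0,\tau]\cup[2\tau,3\tau]$ in length at most $\tau$. Thus a set of diameter at most $2\tau$ meets the union of the $2^d$ corner subcubes in volume at most $\tau^d$. It follows that $I_i$ has volume at most $(3^d-2^d+m_i)\tau^d$. Summing over $i$ gives

$$
(6r)^d<(3^d-2^d+1)P+P'\le\gamma_dr^d(6^d-4^d+2^d+3^d)=(6r)^d,
$$

a contradiction. ∎

### A.2 Proofs for Section 3

Let $s$ be at least the diameter of every cell. Call $u,v$ *$s$-adjacent* if $\delta(u,v)\le s$. The connected components of $S\subseteq V$ under this relation are its *$s$-components*, and their number is $\operatorname{comp}_s(S)$. An edge is *long* if its weight exceeds $s$.

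Deleting the long edges of $T(S)$ leaves exactly the $s$-components of $S$. Indeed, if the tree path between two $s$-adjacent vertices contained a long edge, an exchange would give a lighter spanning tree. In particular, $T(S)$ has $\operatorname{comp}_s(S)-1$ long edges.

For an edge $e$ of a rooted tree, let $W_e$ be the set of vertices that $e$ separates from the root. Let $j_v$ be the first round in which $v\notin S_j$. The *shape* of $a$ is the list $(j_v,a_v^{j_v})_{v\in V}$. We set $S_j=\emptyset$ after the procedure stops.

**Lemma A.1.** *Let $|a|\le n$.*

1. *The sets $S_j$ decrease. The letter $v$ is emitted at most $M$ times per round, and never after round $j_v$.*
2. *If $v\in S_j$, then $a_v\ge M2^j$ and $0\le a_v-2^ja_v^j<M2^j$. If $a_v\ge2M2^j$, then $v\in S_j$.*
3. *We have $S_j=\emptyset$ for $j\ge\lfloor\log n\rfloor$. Each entry of the shape has at most $M\log2n$ possible values.*
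4. *The shape and $|a|$ determine $w(a)$ except for the endpoints chosen in step 2. Given the shape, the choice at an edge $e$ of $T(S_j)$ is determined by the parity of $a^j(W_e)$.*

*Proof.* Part 1 is immediate from the construction.

The number $a_v-2^ja_v^j$ counts the copies of $v$ written before round $j$, so it lies in $[0,M(2^j-1)]$. This gives part 2. Part 3 follows because $M\ge2$ and $0\le a_v^{j_v}<M$.

For part 4, the shape determines all sets $S_j$ and all emissions in step 1. Step 2 makes $|S_j|-1$ emissions. Step 3 acts exactly when the remaining total is odd. By induction, every total $|a^j|$ and every action of step 3 is therefore determined. Finally, summing the parity conditions over $W_e$ gives

$$
|W_e|-1+\mathbf 1[\text{the endpoint chosen for }e\text{ lies in }W_e]\equiv a^j(W_e)\pmod2. \qquad ∎
$$

**Proof of Theorem 3.2.** Let $V$ consist of the $L$-cubes.

*Degrees.* The weight $\delta(u,v)$ is $1/L$ plus the distance between the centers of $u$ and $v$. So $T(S)$ is a minimum spanning tree of the centers, and its degrees are at most $3^d$ [12]. We recall the argument. Put a vertex at the origin, and let $x,y$ be two of its neighbors with $\|x\|\ge\|y\|$. Minimality and the triangle inequality give

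$$
\|x\|\le\|x-y\|\le\|x\|-\|y\|+\|y\|\cdot\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|.
$$

Hence the cubes of side $1$ centered at the normalized neighbors have disjoint interiors. They all lie in $[-3/2,3/2]^d$.

*The pieces.* The *color* of a cloud with count vector $a$ consists of the shape of $a$ and the residues modulo $2M^2$ of the following numbers:

- $a_v$, for each $v\in V$;
- $a^j(W_e)$, for each $j\ge1$ and each edge $e$ of $T(S_{j-1})$ with an endpoint outside $S_j$.

Each vertex leaves the sets $S_j$ only once, so at most $(3^d+1)M$ residues are recorded. The number of colors is thus at most

$$
(M\log2n)^M(2M^2)^{(3^d+1)M}\le R.
$$

The color classes are invariant Borel sets, and we take them as the pieces.

*Distances within a piece.* Let $X,Y$ have the same color, with count vectors $a,b$. Put $s=\rho_{\mathbb G}([X],[Y])+2/L$. There is a bijection between their points under which matched points lie in $s$-adjacent cells. The two clouds have the same sets $S_j$. Writing $D^j=a^j-b^j$, we claim that

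$$
D^j(Z)=0\quad\text{for every }j\text{ and every }s\text{-component }Z\text{ of }S_j. \tag{5}
$$

A point in a cell of $Z$ is matched either into $Z$ or into $V\setminus S_j$. By Lemma A.1(2),

$$
|a(Z)-b(Z)|\le\max\{a(V\setminus S_j),\,b(V\setminus S_j)\}\le2M2^j|V\setminus S_j|.
$$

A second application of Lemma A.1(2) gives

$$
|D^j(Z)|<2M|V\setminus S_j|+M|Z|\le2M^2.
$$

To prove (5), it is therefore enough to show that $D^j(Z)\equiv0\pmod{2M^2}$. For $j=0$ this follows from the color.

Let $j\ge1$, and assume (5) for $j-1$. For a long edge $e$ of $T(S_{j-1})$, the set $W_e$ is a union of $s$-components. By Lemma A.1(4), both clouds choose the same endpoint of $e$. Every other edge has both endpoints in one $s$-component, and step 3 acts identically for both clouds. Thus round $j-1$ removes equal amounts from the two counts of each component, and $D^j$ sums to zero on each $s$-component of $S_{j-1}$.

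In particular, $D^j(S_{j-1})=0$, and $D^j(W_e)=0$ for every long edge $e$. For edges with an endpoint outside $S_j$, the color gives $D^j(W_e)\equiv0$.

Delete both kinds of edges from $T(S_{j-1})$. The vertex set of each remaining subtree is obtained from $S_{j-1}$, or from some $W_e$, by removing disjoint sets $W_{e'}$, where $e$ and the $e'$ are deleted edges. So $D^j$ sums to zero modulo $2M^2$ on each subtree. Every subtree that meets $S_j$ lies within one $s$-component of $S_j$. Hence $Z$ is a disjoint union of subtrees, which proves (5).

By (5) and Lemma A.1(4), the words $w(a)$ and $w(b)$ can differ only in the endpoints chosen on edges of weight at most $s$. At every position their letters are therefore $s$-adjacent. This is the upper bound in (3), and the lower bound holds for every canonization.

Finally, cover $A/\mathbb G$ by $\epsilon$-balls and split each ball by color. By (3), each part has an image of diameter at most $2\epsilon+2/L$. This proves (4). ∎

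### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** The lower bound follows from (2) and Lemma 2.1. The case $k=1$ is trivial. Since $\epsilon\ge1/(2k)$, it suffices to treat $\epsilon=1/(2k)$ with $k\ge2$.

We may also assume that $n$ exceeds a constant depending only on $d$. For smaller $n$, every canonization has covering number at most $k^{dn}=k^{O_d(1)}$.

**Parameters.** Let $\ell=\lfloor(\log n)^{1/(6d)}\rfloor$, and let $V$ be the common refinement of the partitions into $i$-cubes for $1\le i\le\ell$. Then $\ell^d\le M\le\ell^{2d}\le(\log n)^{1/3}$. Set

$$
B=2^{\lceil\sqrt{\log n}\rceil},\qquad U=\lfloor n/B\rfloor.
$$

These choices give

$$
(M\log2n)^M=B^{o(1)},\qquad B^M=n^{o(1)},\qquad(n/U+1)^M=n^{o(1)}. \tag{6}
$$

All $o(1)$ terms depend only on $n$ and $d$.

For $i\le\ell$, we identify an $i$-cube with the set of its cells. A set $S\subseteq V$ is *$i$-full* if it meets every $i$-cube. It is *$i$-separated* if no two of its cells in different $i$-cubes are $(1/i)$-adjacent. We use two facts, for $i,i'\le\ell$.

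- **(F1)** The number $\operatorname{comp}_{1/i}(S)$ is at most the number of $i$-cubes that meet $S$, with equality exactly when $S$ is $i$-separated. This holds because any two cells of one $i$-cube are $(1/i)$-adjacent.
- **(F2)** If $S$ is $i'$-full and $i'\ge2i$, then $\operatorname{comp}_{1/i}(S)=1$. This holds because the union of two neighboring $i'$-cubes has diameter $2/i'$.

**Construction.** Given a count vector $a$ with $|a|=n$, we write a word in four parts. All unspecified choices follow fixed orders.

*Prefix.* Let $\lambda\le\ell$ be the largest integer for which $\{v:a_v\ge\sqrt n\}$ is $\lambda$-full. The value $1$ qualifies because $n/M\ge\sqrt n$.

For each $\lambda$-cube, write a block of length $MB$. It consists of all copies of the letters of this cube that have $a_v<B$, in order, followed by as many copies as needed of the first letter of the cube with $a_v\ge\sqrt n$.

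Let $b$ be the remaining count vector. Since $\sqrt n\ge(M+1)B$, every nonzero entry of $b$ is at least $B$, and every cell with $a_v\ge\sqrt n$ lies in $\operatorname{supp}b$.

*Links.* Let $\kappa\le\ell$ be the largest integer such that

$$
\operatorname{supp}b\text{ is }\kappa\text{-separated,}\quad\text{and}\quad b(C)\ge16M^2U\text{ for every }\kappa\text{-cube }C. \tag{7}
$$

The value $1$ qualifies because $|b|\ge n-M^2B\ge16M^2U$. Every $\kappa$-cube contains a cell with $b_v\ge16MU\ge\sqrt n$. Hence $\lambda\ge\kappa$, and the set

$$
F=\{v:b_v\ge2MU\}
$$

is $\kappa$-full and $\kappa$-separated.

Call the edges of $T(F)$ of weight greater than $1/\kappa$ *links*. By (F1) there are $\kappa^d-1$ links, and they form a spanning tree on the $\kappa$-cubes. For each link $\{u,v\}$, write a block $u^xv^{U-x}$ with $0\le x<U$. We call $x$ its *split*. Working from the leaves toward the first $\kappa$-cube, choose the splits so that the remaining count of every other $\kappa$-cube is divisible by $U$.

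Let $b'$ be the remaining count vector. The links use only letters of $F$, and at most $MU$ copies of each. Therefore $b'\ge b/2$.

*Heads.* For each $\kappa$-cube $C$, let $b'_C$ agree with $b'$ on $C$ and vanish elsewhere. The halving word $w(b'_C)$ has length at least $8M^2U$. Its first $8M^2U$ letters form its *head*, and the rest form its *tail*. Write all the heads.

*Tails.* For $i\le\kappa$, every $(1/i)$-component of $F$ is a union of sets $F\cap C$, and these partitions are nested as $i$ varies. We can thus order the $\kappa$-cubes, depending only on $F$ and $\kappa$, so that the cubes belonging to any one such component are consecutive. Write the tails in this order.

This word defines $c_*$. All tails except that of the first $\kappa$-cube have length divisible by $U$.

Moreover, *the tails contain only letters of $F$*. Indeed, if $v\notin F$, then $b'_v<2MU$, so $2^{j_v}<4U$ by Lemma A.1(2). The rounds with $2^j<4U$ write fewer than $8M^2U$ letters in total, so all copies of $v$ lie in the head.

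**Counting.** Put $q=k^d$. A *template* is a sequence of $n$ subsets of $[0,1]^d$, each of diameter at most $1/k$. A word *fits* it if each letter is contained in the corresponding set. The canonized clouds whose words fit one template lie in one ball of radius $1/(2k)$.

First suppose that $k\le\ell$. We divide the count vectors into three cases, and count the templates needed for each.

Note that $\lambda$ and $\kappa$ determine the positions of the prefix blocks, the link blocks and the heads. If $k\le\lambda$, each prefix block lies in a known $\lambda$-cube, so it needs no further description. If $k\le\kappa$, the same is true of both the prefix and the heads.

*Case 1: $k\le\kappa$ and $\operatorname{comp}_{1/k}(F)=q$.*

By (F2), $\kappa<2k$. The set $\operatorname{supp}b$ is $\lambda$-full and has $\kappa^d>1$ components at scale $1/\kappa$, so also $\lambda<2\kappa$. There are thus at most $8k^2$ choices of $(\kappa,\lambda)$.

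By (F1), the $(1/k)$-components of $F$ are its intersections with the $k$-cubes. For each link block, specify the $k$-cubes of its two endpoints, in at most $q^{2(2k)^d}$ ways in total. If the two cubes agree, that cube covers the block. They differ for exactly $q-1$ links, and we specify the splits of these in $U^{q-1}$ ways.

The tails form $q$ consecutive, possibly empty, stretches, one in each $k$-cube. All but one of their lengths are multiples of $U$. Specify their order, the exceptional stretch and the other $q-1$ lengths. This can be done in at most $q!\,q\,(n/U+1)^{q-1}$ ways.

These data determine a template. Since $U(n/U+1)\le2n$, Case 1 needs at most

$$
8k^2q^{2(2k)^d+1}q!\,(2n)^{q-1}=k^{O_d(k^d)}n^{q-1}
$$

templates.

*Case 2: $k\le\kappa$ and $\operatorname{comp}_{1/k}(F)<q$.*

Specify $\lambda,\kappa,F$ and the lengths of all tails. By (6), there are at most $M^22^M(n/U+1)^M=n^{o(1)}$ choices. Each tail is covered by its $\kappa$-cube. The block of a link $\{u,v\}$ of weight at most $1/k$ is covered by $u\cup v$. At most $q-2$ links remain, and we specify their splits. Case 2 therefore needs at most $n^{q-2+o(1)}\le n^{q-1}$ templates.

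*Case 3: $k>\kappa$.*

Specify $\lambda,\kappa,F$, all splits, all lengths $|b'_C|$ and the shapes of all $b'_C$. The splits and lengths have at most $(2n)^{\kappa^d-1}$ values. The vectors $b'_C$ are supported on disjoint cubes, so their shapes together have at most $(M\log2n)^M$ values. Since $\kappa^d\le M$, it follows from (6) that for each $\kappa$ there are at most

$$
B^{o(1)}n^{\kappa^d-1} \tag{8}
$$

choices.

Let $S_{C,j}$ be the set $S_j$ for the input $b'_C$. By Lemma A.1(4), a template for everything after the prefix is determined once we also specify the endpoints chosen on edges of weight greater than $1/k$. This can be done in $2^\beta$ ways, where

$$
\beta=\sum_C\sum_{j=0}^{J-1}\max\{\operatorname{comp}_{1/k}(S_{C,j})-1,\,0\},\qquad J=\lfloor\log n\rfloor.
$$

Let $q_C\ge1$ be the number of $k$-cubes that meet $C\cap\operatorname{supp}b$. Two cells of $\operatorname{supp}b$ in one $k$-cube are $(1/\kappa)$-adjacent, so by (7) they lie in the same $\kappa$-cube. Hence $\sum_Cq_C\le q$. By (F1), the term of $\beta$ indexed by $(C,j)$ is at most $q_C-1$. Thus $\beta\le(q-\kappa^d)J$. This bound improves in two situations.

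**(a)** *If some $k$-cube $\Gamma$ has $b(\Gamma)<y$, where $1\le y\le16M^2U$, then $2^\beta\le n^{q-\kappa^d}\cdot4y/n$.*

If $b(\Gamma)=0$, then $\sum_Cq_C\le q-1$, and the bound on $\beta$ drops by $J$. Otherwise, $\Gamma\cap\operatorname{supp}b$ lies in one $\kappa$-cube $C$. We have $q_C\ge2$, because $b(C)\ge16M^2U>b(\Gamma)$. Whenever $2^j\ge y$, the set $S_{C,j}$ misses $\Gamma$, so its term is at most $q_C-2$. In either case the bound on $\beta$ drops by at least $\log(n/y)-2$, which proves (a).

**(b)** *If $\operatorname{supp}b$ is not $k$-separated, then $2^\beta\le n^{q-\kappa^d}\cdot4M/B$.*

Take $(1/k)$-adjacent cells $u,v\in\operatorname{supp}b$ in different $k$-cubes. By (7), they lie in one $\kappa$-cube $C$. Since $b'_u,b'_v\ge B/2$, both belong to $S_{C,j}$ whenever $2^j\le B/(4M)$. There are at least $\log(B/(4M))$ such rounds. In each of them the term is at most $q_C-2$, by (F1). This proves (b).

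By maximality of $\kappa$, condition (7) fails for $k$. So either (b) applies, or (a) applies with $y=16M^2U$. In both cases $2^\beta\le n^{q-\kappa^d}\cdot64M^2/B$. When $k\le\lambda$, the prefix needs no description. Multiplying by (8) and summing over $\kappa$, such vectors need at most $n^{q-1}B^{-1+o(1)}$ templates.

When $k>\lambda$, some $k$-cube contains only cells with $a_v<\sqrt n$, so (a) applies with $y=M\sqrt n$. We then specify the prefix completely, by giving the counts smaller than $B$ and the set of padding letters. There are at most $B^M2^M=n^{o(1)}$ choices. These vectors need at most $n^{q-3/2+o(1)}$ templates.

Altogether, Case 3 needs at most $n^{q-1}$ templates.

Since $Q(n,k)\ge n^{q-1}/(q-1)!$, the three cases give

$$
\mathcal N\big(c_*(K),\tfrac1{2k}\big)\le k^{O_d(k^d)}Q(n,k)\qquad\text{for }k\le\ell.
$$

The condition $k\le\ell$ is equivalent to $\log n\ge k^{6d}$.

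**The remaining scales.** If $k>\ell$, then $\log n<k^{6d}$. Our word consists of $O(M^2\log n)=k^{O_d(1)}$ runs of a repeated letter. Within a run, the points appear in Z-order. Let $\bar k\in[k,2k)$ be a power of two. Each run then splits into at most $\bar k^d$ stretches, each lying in one $\bar k$-cube.

Specifying the length and the cube of every stretch determines a ball of radius $1/(2k)$ that contains the canonized cloud. The number of choices is at most

$$
\big((n+1)\bar k^d\big)^{k^{O_d(1)}}=\exp\big(k^{O_d(1)}\big).
$$

This completes the proof. ∎

**Proof of Proposition 4.2.** We first show that optimal covers are rigid. Suppose that $c$ is optimal at $1/(2k)$. Then $c(K)$ is covered by $Q(n,k)$ boxes, each a product of $dn$ closed subintervals of $[0,1]$ of length $1/k$.

Let $E\subseteq[0,1]$ consist of $k$ points with gaps greater than $1/k$. The clouds with all points in $E^d$ have $Q(n,k)$ canonical forms, pairwise more than $1/k$ apart. Each box must contain exactly one of them. Hence every interval of every box meets every such set $E$.

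Consider one of these intervals, $[t,t+1/k]$. If $kt$ were not an integer, we could form such a set $E$ from $\lceil kt\rceil$ points of $[0,t)$ and $k-\lceil kt\rceil$ points of $(t+1/k,1]$, and it would miss the interval. So every box is a product of closed $k$-cubes.

Call a cloud *$k$-generic* if none of its entries is a multiple of $1/k$. Each of the $Q(n,k)$ vectors of $k$-cube counts is realized by a $k$-generic cloud, and so needs its own box. There is therefore exactly one box for each count vector. This has the following consequence:

> If a point of a $k$-generic cloud is alone in its $k$-cube, then its position in the canonical ordering is unchanged by sufficiently small perturbations of the cloud.

Now suppose that $c$ is also optimal at $1/(2k+2)$, so that the same statement holds for $k+1$. Choose an irrational $\zeta\in(2/5,3/5)$, and put $z=(\zeta,\dots,\zeta)$. Let $g(t)$, for $0\le t\le1$, traverse the two segments from $(1,1,0,\dots,0)$ through $(-1,1,0,\dots,0)$ to $(-1,-1,0,\dots,0)$. Set

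$$
X(t)=\big(z+\tfrac25g(t),\ z-\tfrac25g(t),\ z,\dots,z\big).
$$

All entries of $X(t)$ lie in $(0,1)$, and at most one of them is rational. Since $k$ and $k+1$ are coprime, $X(t)$ is $k$-generic or $(k+1)$-generic. Its first point is at distance at least $2/5>1/k$ from all the others, so it is alone in its cube in both grids.

The position of this point in $c(X(t))$ is thus locally constant in $t$, and hence constant. But $X(1)$ is obtained from $X(0)$ by exchanging its first two points, so $c(X(1))=c(X(0))$. Two distinct points would then occupy the same position, a contradiction. ∎
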